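# Testing for Membership in Decidable Extensions of Renamable Clause Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandl, Fermüller and Salzer proved that renamability of clause sets to PVD is NP-complete, while renamability to OCC1N or Horn can be tested in polynomial time. Such a test is there to guarantee that a decision procedure applies, so a larger decidable class with a cheaper test would serve equally well. We show that enlarging the class does not remove the hardness. *Every* class that contains the sets renamable to PVD, and has algorithms for membership and for satisfiability, has an NP-hard membership problem. It suffices that the class contains the minimally unsatisfiable renamable sets, or those with at most three literals per clause. If one-way functions exist, a single efficiently samplable family of renamable sets escapes every decidable class with a polynomial-time test, except with negligible probability. For OCC1N, every decidable extension of the renamable sets is NL-hard, which matches the exact test. We prove a non-uniform analogue for propositional Horn sets, assuming a circuit lower bound for SAT.

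## 1 Introduction

A resolution decision procedure is only guaranteed to work on the class of clause sets for which it was designed. Its input must therefore pass a membership test. Brandl, Fermüller and Salzer [3] studied this test for classes defined up to *renaming*, that is, up to reversing the signs of some predicate symbols. Following Lewis' treatment of Horn sets [12], they obtained a polynomial-time test for the class OCC1N. For the class PVD they proved that the test is NP-complete.

This lower bound concerns the exact boundary of the class, which a theorem prover does not need. A test that accepts all sets renamable to PVD may also accept other sets, provided that satisfiability is still decidable for everything it accepts.

**Example 1.** The hard instances of [3] are propositional clause sets in which every atom has received the argument $x$, such as
$$\{\{P(x),Q(x)\},\ \{\neg P(x),Q(x)\},\ \{\neg Q(x)\}\}.$$
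This set is not renamable to PVD. It is function-free, however, and function-free sets form a decidable class that can be recognized in linear time. A more generous test could thus accept all of these hard instances.

Is there, then, a decidable class with a polynomial-time test that contains *all* sets renamable to PVD? We prove that there is none unless P = NP. No assumption is made on how the class is defined, or on the method or running time of its decision procedure.

The closest earlier results are those of [3] and the NP-completeness of renamability to generalized Horn formulas [6]. They concern specific classes. Compton and Henson [5] prove lower bounds that hold for all subtheories of a theory at once, which is similar in spirit, but they bound the cost of deciding the theories. We know of no earlier lower bound for recognizing all decidable extensions of a clause class.

Section 2 fixes the notation and gives a simple lemma that turns undecidability into hardness of membership tests. Section 3 proves the main theorem. Section 4 shows that small parts of the renamable sets already force NP-hardness, and locates a threshold at which a polynomial-time test becomes possible. Section 5 constructs examples that work against all classes simultaneously. Sections 6 and 7 treat OCC1N and Horn. Section 8 shows that it is also NP-hard to find a renaming that merely makes hyper-resolution terminate.

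## 2 Basic Notions

Clauses are finite sets of literals. Clause sets are finite and do not contain equality. The dual of a literal $L$ is $L^d$. The *depth* of a variable occurrence is the number of function symbols above it. We use the fact that a satisfiable clause set has a Herbrand model over every signature that includes its own and contains a constant.

A *renaming* $\gamma$ is a set of predicate symbols. The set $\gamma(S)$ arises from $S$ by dualizing every literal whose predicate symbol lies in $\gamma$. For a class $\Gamma$ we write $\mathrm{Ren}(\Gamma)$ for the class of all $S$ such that $\gamma(S)\in\Gamma$ for some $\gamma$.

A *CNF* is a non-empty propositional clause set without the empty clause. In a *3-CNF* every clause has three literals, on distinct variables. We identify an assignment with the set of variables it makes true. Thus $\gamma$ satisfies a propositional clause $C$ iff $\gamma(C)$ contains a negative literal. For a term $t$, the clause $C(t)$ is obtained by replacing each propositional variable $P$ in $C$ by the atom $P(t)$.

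**Definition 1.** A class $\mathcal K$ of clause sets is *decidable* if it has two algorithms:

- a *membership test*, which determines whether a given clause set lies in $\mathcal K$;
- a *decision procedure*, which determines whether a given member of $\mathcal K$ is satisfiable.

We call $\mathcal K$ *NP-hard* or *NL-hard* if its membership problem is, under polynomial-time or logarithmic-space many-one reductions respectively.

No closure properties are required of $\mathcal K$. If $\Gamma$ is decidable then so is $\mathrm{Ren}(\Gamma)$, since one can try all renamings.

Let $\mathcal B$ be the class of non-empty clause sets in which every clause has at most two literals and contains a variable. Satisfiability is undecidable on $\mathcal B$. Indeed, Krom [10] proved it undecidable for prenex formulas whose matrix is a conjunction of binary disjunctions. We Skolemize such a formula and give all atoms the same new variable as an additional argument. Neither step affects satisfiability. We take the symbols of $\mathcal B$ from an infinite stock disjoint from all symbols that our constructions introduce.

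**Lemma 1.** *Let $W$ be a recursive set of strings. Suppose that from $w\in W$ and $T\in\mathcal B$ one can compute a clause set $S(w,T)$ that is satisfiable iff $T$ is. Then for every decidable class $\mathcal K$ there is a $T\in\mathcal B$ such that $S(w,T)\notin\mathcal K$ for all $w\in W$.*

*Proof.* Suppose not. Given $T\in\mathcal B$, run through $W$ until the membership test accepts some $S(w,T)$, and apply the decision procedure to that set. This decides satisfiability on $\mathcal B$, a contradiction. ∎

The set $T$ does not depend on $w$. In a reduction $w\mapsto S(w,T)$ it is therefore a constant.

## 3 Testing for Extensions of Renamable PVD

**Definition 2.** For a variable $x$ of a clause $C$, let $C_x$ be the set of literals of $C$ that contain a deepest occurrence of $x$ in $C$. A clause set is in *PVD* if $C_x$ contains a negative literal for each of its clauses $C$ and each variable $x$ of $C$.

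This is equivalent to the definition in [3]. Hyper-resolution decides PVD [7]. Let $\mathrm{ren}(S)$ be the propositional clause set obtained from all the sets $C_x$, for $C\in S$, by erasing the arguments. As observed in [3], $\gamma(S)$ is in PVD iff $\gamma$ satisfies $\mathrm{ren}(S)$.

We shall build clause sets that become equivalent to an arbitrary member of $\mathcal B$ as soon as they cease to be renamable.

**Example 2.** The clause $D=\{\neg A(x),A(f(x))\}$ violates the PVD condition. Let $t=f(f(x))$ and consider
$$\{P(t),Q(t)\}\cup D,\qquad \{\neg P(t),Q(t)\}\cup D,\qquad \{P(t),\neg Q(t)\}\cup D .$$
Renaming $P$ and $Q$ puts these clauses into PVD. The shape of $D$ is irrelevant, because the deepest occurrences of $x$ lie in $t$. Now add $\{\neg P(t),\neg Q(t)\}\cup D$. No suitable renaming is left, and the four clauses together are equivalent to $D$.

Let $D$ be a clause with variables $x_1,\dots,x_k$, where $k\ge1$, and let $d$ be the greatest depth of a variable occurrence in $D$. Put
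$$t_D=h^d(g_k(x_1,\dots,x_k)),$$
where $h$ and $g_k$ are new function symbols. Each $x_i$ lies strictly deeper in $t_D$ than anywhere in $D$. For a CNF $\varphi$ and $T\in\mathcal B$ define
$$\varphi\otimes T=\{\,C(t_D)\cup D \mid C\in\varphi,\ D\in T\,\}.$$

**Proposition 1.** *We have $\mathrm{ren}(\varphi\otimes T)=\varphi$. If $\varphi$ is unsatisfiable, then $\varphi\otimes T$ is logically equivalent to $T$.*

*Proof.* The clause $C(t_D)\cup D$ has at least one variable. For each of its variables, the literals with a deepest occurrence are exactly those of $C(t_D)$. Since $T$ is non-empty, the first claim follows.

Clearly $T$ implies $\varphi\otimes T$. Conversely, take a model of $\varphi\otimes T$, a clause $D\in T$, and values for the variables of $D$. The truth values of the atoms $P(t_D)$ form a propositional assignment, which falsifies some $C\in\varphi$. Since $C(t_D)\cup D$ is true, $D$ is true. ∎

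**Theorem 1.** *For every decidable class $\mathcal K$ there is a $T\in\mathcal B$ such that $\varphi\otimes T\notin\mathcal K$ for all unsatisfiable CNFs $\varphi$. If $\mathcal K\supseteq\mathrm{Ren}(\mathrm{PVD})$, then for all CNFs $\varphi$*
$$\varphi\text{ is satisfiable}\iff\varphi\otimes T\in\mathcal K .$$
*Hence every decidable class containing $\mathrm{Ren}(\mathrm{PVD})$ is NP-hard.*

*Proof.* By Proposition 1, Lemma 1 applies with $W$ the set of unsatisfiable CNFs, and it provides $T$. If $\varphi$ is satisfiable, then so is $\mathrm{ren}(\varphi\otimes T)$, and thus $\varphi\otimes T\in\mathrm{Ren}(\mathrm{PVD})$. For fixed $T$, the set $\varphi\otimes T$ has linear size and can be computed in polynomial time. ∎

In particular, renamability to any decidable class that contains PVD is NP-hard. One such class is BDI [11].

The theorem also rules out preprocessing. Suppose a polynomial-time transformation turns every clause set into an equisatisfiable one, and maps $\mathrm{Ren}(\mathrm{PVD})$ into a decidable class $\Gamma$ with a polynomial-time test. Then the preimage of $\Gamma$ is a decidable class with a polynomial-time test, and it contains $\mathrm{Ren}(\mathrm{PVD})$. So P = NP.

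## 4 Covering Only Part of the Renamable Sets

One might settle for a test that accepts only the more important renamable sets. We examine three ways of selecting them.

### 4.1 Minimally unsatisfiable sets

**Definition 3.** A clause set is *minimally unsatisfiable* if it is unsatisfiable and all its proper subsets are satisfiable.

The renamable sets in the proof of Theorem 1 have one-element models. We now show that the hardness persists for refutation problems in which every clause is needed. The following lemma is a first-order counterpart of the reduction to minimal unsatisfiability by Papadimitriou and Wolfe [14]. The construction is designed to preserve renamability.

**Lemma 2.** *From a clause set $S$ one can compute in polynomial time a clause set $S^*$ such that:*

1. *$S^*$ is satisfiable iff $S$ is;*
2. *every proper subset of $S^*$ is satisfiable;*
3. *if $S\in\mathrm{Ren}(\mathrm{PVD})$, then $S^*\in\mathrm{Ren}(\mathrm{PVD})$.*

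*Proof.* Let $C_1,\dots,C_m$ be the clauses of $S$ that contain no complementary pair of literals. Give every predicate symbol an additional first argument. We write $L[s]$ and $C[s]$ for the result of putting the term $s$ there.

Choose new constants $c_0,\dots,c_m$, new predicate symbols $A$ and $B$, and a new variable $z$. Let $\theta$ map the variables of $S$ injectively to further new constants. Let $\bar u_i$ be the tuple consisting of $c_i$ followed by the variables of $C_i$, padded with $c_0$ to a length independent of $i$. The set $S^*$ consists of:

- (a) $C_i[z]\cup\{\neg A(z,\bar u_i),\,B(z)\}$, for $1\le i\le m$;
- (b) $\{A(c_i,\bar u_i\theta)\}$ and $\{(L\theta)^d[c_i]\}$, for $1\le i\le m$ and $L\in C_i$;
- (c) $\{A(c_0,\bar y)\}$, where $\bar y$ is a tuple of distinct variables;
- (d) $\{\neg B(c_0),\dots,\neg B(c_m)\}$.

Call the set of ground atoms with first argument $s$ the *slice* $s$. Every ground instance of (a), (b) or (c) lies within one slice. The unit clauses (b) have pairwise distinct atoms. So there is a Herbrand interpretation $I$ that makes these units, all $A$-atoms and all $B$-atoms true. It satisfies every clause except (d).

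*Claim 1.* In a model of $S^*$, clauses (a) and (b) force $B(c_1),\dots,B(c_m)$ to be true. By (d), $B(c_0)$ is false. By (a) and (c), all the clauses $C_i[c_0]$ hold, which gives a model of $S$.

Conversely, suppose $S$ is satisfiable. Take a model of $S$ on the Herbrand universe of $S^*$, copy it into slice $c_0$ of $I$, and make $B(c_0)$ false. The result is a model of $S^*$.

*Claim 2.* It suffices to delete one clause. If it is (d), use $I$. If it is (c), modify $I$ by making $B(c_0)$ and all $A$-atoms of slice $c_0$ false.

Otherwise the deleted clause has type (a) or (b), with some index $i$. Modify $I$ by making $B(c_i)$ false, together with all $A$-atoms of slice $c_i$ other than $A(c_i,\bar u_i\theta)$. The tuple $\bar u_i\theta$ determines both the index $i$ and the values of the variables of $C_i$. Hence the only false ground instance of a clause of $S^*$ is now
$$C_i\theta[c_i]\cup\{\neg A(c_i,\bar u_i\theta),\,B(c_i)\}.$$
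If the deleted clause has type (a), we are done. If it has type (b), reverse the truth value of its atom, which makes the displayed instance true. All other instances of (a) in this slice remain true through their $A$-literal, and the other units have different atoms.

*Claim 3.* Let $\gamma$ be a set of predicate symbols of $S$ with $\gamma(S)\in\mathrm{PVD}$, and apply $\gamma\cup\{A,B\}$ to $S^*$. Clauses (b) and (d) are ground, and (c) becomes negative. In (a), the variable $z$ occurs only at depth 0, and it occurs in the negative literal $\neg B(z)$. Every other variable has a deepest occurrence in a negative literal of $\gamma(C_i)$. Its additional occurrence in $\bar u_i$ has depth 0 and does not change this. ∎

**Theorem 2.** *Every decidable class $\mathcal K$ that contains all minimally unsatisfiable members of $\mathrm{Ren}(\mathrm{PVD})$ is NP-hard.*

*Proof.* Let $\varphi$ be a 3-CNF. Associate an individual variable with each propositional variable, and let $\bar x_C$ be the resulting triple for a clause $C\in\varphi$. Using new predicate symbols $R_C$ and constants $0,1$, let $U(\varphi)$ consist of:

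- the units $\{R_C(\bar b)\}$, for all $C\in\varphi$ and all $\bar b\in\{0,1\}^3$ that satisfy $C$;
- the single clause $\{\neg R_C(\bar x_C)\mid C\in\varphi\}$.

The set $U(\varphi)$ is in PVD, since its clauses are ground or negative. It is unsatisfiable iff one substitution turns every $R_C(\bar x_C)$ into one of the unit atoms, that is, iff $\varphi$ is satisfiable. Put
$$S(\varphi,T)=\big((\varphi\otimes T)\cup U(\varphi)\big)^* .$$
The two parts of the union have no predicate symbol in common.

If $\varphi$ is satisfiable, the union is unsatisfiable and renamable to PVD. By Lemma 2, $S(\varphi,T)$ is minimally unsatisfiable and renamable, so it lies in $\mathcal K$.

If $\varphi$ is unsatisfiable, then $U(\varphi)$ is satisfiable and $\varphi\otimes T$ is equivalent to $T$. Herbrand models of the two parts over a common universe can be combined. Hence $S(\varphi,T)$ is satisfiable iff $T$ is. By Lemma 1 there is one $T$ such that $S(\varphi,T)\notin\mathcal K$ for all unsatisfiable $\varphi$. For this $T$, the map $\varphi\mapsto S(\varphi,T)$ reduces 3-SAT to $\mathcal K$. ∎

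### 4.2 Short clauses

If the clauses of $S$ have at most two literals, then so do those of $\mathrm{ren}(S)$, and the exact test takes polynomial time. One more literal makes every test hard.

**Theorem 3.** *Every decidable class that contains all members of $\mathrm{Ren}(\mathrm{PVD})$ with at most three literals per clause is NP-hard.*

*Proof.* Given a 3-CNF $\varphi$, form $\varphi'$ by replacing each clause $C=\{L_1,L_2,L_3\}$ by $\{L_1,L_2,Y_C\}$ and $\{\neg Y_C,L_3,\neg E\}$. Here $E$ and the $Y_C$ are new variables. Let
$$S(\varphi,T)=\{C'(x)\mid C'\in\varphi'\}\ \cup\ \{\{E(t_D)\}\cup D\mid D\in T\}.$$
All clauses have at most three literals. Moreover $\mathrm{ren}(S(\varphi,T))=\varphi'\cup\{\{E\}\}$, which is satisfiable iff $\varphi$ is.

Let $\varphi$ be unsatisfiable. Then the first part of $S(\varphi,T)$ implies $\forall x\,\neg E(x)$, so $S(\varphi,T)$ implies $T$. Conversely, a model of $T$ becomes a model of $S(\varphi,T)$ when $E$ is false everywhere and each $Y_C$ is true everywhere. Lemma 1 now provides a $T$ for which $\varphi\mapsto S(\varphi,T)$ reduces 3-SAT to the given class. ∎

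### 4.3 Renamings with room to spare

**Definition 4.** Let $0<\alpha\le1$. A clause set $S$ is *$\alpha$-renamable* if some renaming makes at least a fraction $\alpha$ of the literals in $C_x$ negative, for all $C\in S$ and all variables $x$ of $C$.

Such sets are renamable to PVD. The exact test for $\frac12$-renamability is NP-complete. To see this, add one new variable to all clauses of a 3-CNF $\varphi$ and give every atom the argument $x$. The resulting set is $\frac12$-renamable iff $\varphi$ is satisfiable. Here, in contrast to Theorem 1, enlarging the class does help.

We use the following theorem of Austrin, Guruswami and Håstad [1]. For every $q\ge1$, given a CNF with $2q+1$ literal occurrences per clause, it is NP-hard to distinguish two cases: some assignment makes at least $q$ occurrences true in every clause, or the CNF is unsatisfiable. They also show that a satisfying assignment is easy to find if half the literals of every clause can be made true. Theorem 1 carries their threshold over to decidable classes.

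**Theorem 4.** *If $\alpha\ge\frac12$, the $\alpha$-renamable sets are contained in a decidable class with a polynomial-time membership test. If $\alpha<\frac12$, every decidable class containing them is NP-hard.*

*Proof.* Introduce a rational unknown $v_P$ for each predicate symbol $P$ of $S$. For a literal $L$ with symbol $P$, let $v(L)=v_P$ if $L$ is positive and $v(L)=-v_P$ otherwise. Let $\mathcal K$ be the class of those $S$ for which the system
$$\sum_{L\in C_x}v(L)\ \ge\ 0\qquad(C\in S,\ x\text{ a variable of }C)$$
has a solution with no zero component.

If $\gamma$ witnesses $\frac12$-renamability, then setting $v_P=1$ for $P\in\gamma$ and $v_P=-1$ otherwise gives such a solution. Conversely, given a solution with no zero component, every $C_x$ contains a literal with $v(L)>0$. The renaming $\{P\mid v_P>0\}$ makes this literal negative. So $\mathcal K\subseteq\mathrm{Ren}(\mathrm{PVD})$, and $\mathcal K$ has a decision procedure.

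To test membership, use linear programming to check for each symbol $P_j$ whether some solution $v^{(j)}$ has $P_j$-component at least $1$ or at most $-1$. This condition is necessary because the system is homogeneous. It is sufficient because $\sum_j\lambda^jv^{(j)}$ is a solution for every $\lambda>0$, and each of its components is a non-zero polynomial in $\lambda$. This proves the first claim.

Now let $\alpha<\frac12$, and choose $q$ with $q/(2q+1)\ge\alpha$. Take an instance of the problem from [1]. To avoid repeated literals, replace each variable occurrence by a new variable, tied to the old one by two binary clauses expressing equivalence. When the two variables agree, exactly half the literals of these binary clauses are true. Call the result $\varphi$, and let $T$ be the set that Theorem 1 provides for the given class. In the first case of [1], $\varphi\otimes T$ is $\alpha$-renamable and so lies in the class. In the second case it does not lie in the class. ∎

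## 5 One Family of Examples for All Classes

So far the set $T$ has depended on the class, and we have not exhibited it. We now give an explicit family in which almost every sufficiently large member will do. The argument adapts Chaitin's incompleteness theorem [4].

**Definition 5.** A binary string $r$ is *compressible* if a fixed optimal universal machine outputs $r$ on some program of fewer than $|r|/2$ bits.

The fraction of strings of length $n$ that are compressible is below $2^{1-n/2}$. Fix a Turing machine that halts exactly on the compressible strings.

We describe its run on $r$ by clauses in the usual way. A configuration is an atom whose predicate symbol is the state and whose two arguments are the halves of the tape, written with unary function symbols. A positive unit clause gives the initial configuration. Binary clauses such as $\{\neg Q(x,a(y)),\,Q'(b(x),y)\}$ perform the moves and extend the tape by blanks. A negative unit clause forbids the halting state. After adding a common variable argument to all atoms we obtain a set $T_r\in\mathcal B$. It can be computed from $r$ in polynomial time, and it is satisfiable iff $r$ is incompressible.

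**Proposition 2.** *Let $\mathcal K$ be decidable. For all but finitely many incompressible $r$, we have $\varphi\otimes T_r\notin\mathcal K$ for every unsatisfiable CNF $\varphi$.*

*Proof.* Let $R$ be the set of incompressible $r$ for which the claim fails. By Proposition 1, $r\in R$ iff there is an unsatisfiable $\varphi$ such that $\varphi\otimes T_r$ passes the membership test and the decision procedure declares it satisfiable. So $R$ is recursively enumerable.

Suppose $R$ is infinite. The first string of length at least $k$ in its enumeration is the output of a program with $O(\log k)$ bits. For large $k$ this string is compressible, a contradiction. ∎

**Theorem 5.** *Assume that one-way functions exist. There is a probabilistic algorithm that produces, in time polynomial in $n$, a clause set $S_n\in\mathrm{Ren}(\mathrm{PVD})$ with the following property. For every decidable class $\mathcal K$ with a polynomial-time membership test,*
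$$\Pr[S_n\in\mathcal K]\le n^{-\omega(1)} .$$

*Proof.* By [8] there is a pseudorandom generator $F$ mapping $n$ bits to $2n$ bits. This means that $F$ is computable in polynomial time, and that every probabilistic polynomial-time algorithm accepts $F(u)$, for uniform $u$, and a uniform string of length $2n$ with probabilities that differ by at most $n^{-\omega(1)}$.

By the Cook–Levin theorem we can compute from $y$, in polynomial time, a CNF $\varphi_y$ that is satisfiable iff $y$ is in the range of $F$. Choose $u,r\in\{0,1\}^n$ uniformly and independently, and output
$$S_n=\varphi_{F(u)}\otimes T_r .$$
This set is renamable to PVD by Proposition 1.

Given $\mathcal K$, consider the algorithm that on input $y\in\{0,1\}^{2n}$ chooses $r\in\{0,1\}^n$ uniformly and accepts iff $\varphi_y\otimes T_r\in\mathcal K$. For large $n$, Proposition 2 shows that it can accept only if $y$ is in the range of $F$ or $r$ is compressible. So it accepts a uniform $y$ with probability at most $2^{-n}+2^{1-n/2}$. It accepts $F(u)$ with probability $\Pr[S_n\in\mathcal K]$, and the claim follows. ∎

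## 6 Testing for Extensions of Renamable OCC1N

**Definition 6.** A clause set is in *OCC1N* if in each clause every variable of the positive part occurs there exactly once, and at no greater depth than any of its occurrences in the negative part.

This class is also decided by hyper-resolution [7]. In [3], renamability to OCC1N is reduced to 2-SAT. The reduction inspects pairs of literals and compares depths, which can be done in logarithmic space. As NL is closed under complement [9, 15], $\mathrm{Ren}(\mathrm{OCC1N})$ lies in NL. We show that no decidable extension is easier.

Graphs are directed and loop-free, with vertices $1,\dots,n$ for some $n\ge2$. A graph is *linked* if it has a path from vertex 1 to vertex 2. Recognizing unlinked graphs is NL-complete [9, 15].

The first step is the familiar flattening of atoms (cf. [2]).

**Example 3.** The clause $\{\neg A(x),A(f(x))\}$ violates the OCC1N condition, whereas
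$$\{\neg A(x),\ \neg E(y,f(x)),\ A(y)\}$$
satisfies it. The original clause follows once we add the unit $\{E(x,x)\}$. Thus a single non-linear unit is all that separates OCC1N from full clause logic. We let a graph determine whether this unit is available.

Take a binary predicate symbol $E_v$ for each vertex $v$. For $T\in\mathcal B$, obtain $T^\flat$ by replacing every positive literal $P(t_1,\dots,t_k)$ by the literals
$$P(y_1,\dots,y_k),\ \neg E_2(y_1,t_1),\ \dots,\ \neg E_2(y_k,t_k),$$
using different new variables for each literal. Then $T^\flat$ is in OCC1N. For a graph $G$ let
$$S(G,T)=T^\flat\cup\{\{E_1(x,x)\}\}\cup\{\{\neg E_u(x,y),E_v(x,y)\}\mid (u,v)\text{ an edge of }G\}.$$

**Proposition 3.** *If $G$ is unlinked, then $S(G,T)\in\mathrm{Ren}(\mathrm{OCC1N})$. If $G$ is linked, then $S(G,T)$ is satisfiable iff $T$ is.*

*Proof.* Let $G$ be unlinked, and rename $E_v$ for all $v$ reachable from 1, including 1 itself. This leaves $T^\flat$ unchanged and makes the unit $\{E_1(x,x)\}$ negative. An edge clause would acquire two positive literals only if $u$ were reachable and $v$ were not, which is impossible. A single positive literal with the arguments $x,y$ satisfies the OCC1N condition.

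Let $G$ be linked. Then $S(G,T)$ implies $\forall x\,E_2(x,x)$. Substituting $t_i$ for $y_i$ shows that it implies $T$. Conversely, a model of $T$ becomes a model of $S(G,T)$ when every $E_v$ is interpreted as the identity. ∎

**Theorem 6.** *Every decidable class $\mathcal K\supseteq\mathrm{Ren}(\mathrm{OCC1N})$ is NL-hard. The class $\mathrm{Ren}(\mathrm{OCC1N})$ itself is NL-complete.*

*Proof.* Apply Lemma 1 with $W$ the set of linked graphs. For the resulting $T$, a graph $G$ is unlinked iff $S(G,T)\in\mathcal K$. The map $G\mapsto S(G,T)$ is computable in logarithmic space. The upper bound was noted above. ∎

## 7 Testing for Extensions of Renamable Horn

**Definition 7.** A clause set is *Horn* if no clause has two positive literals. A class of propositional clause sets is *tractable* if some polynomial-time algorithm determines satisfiability correctly on all its members.

First-order Horn logic is undecidable, so here we consider propositional sets, and tractability takes the place of decidability. Lewis' reduction to 2-SAT [12] puts renamability to Horn in NL. A lower bound for all tractable extensions needs an assumption, since the class of all propositional clause sets is tractable if P = NP.

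Let $\psi$ be a CNF and $G$ a graph. For each variable $P$ of $\psi$, introduce a new variable $P'$ and a new variable $P_v$ for each vertex $v$. Obtain $\psi^-$ from $\psi$ by replacing each positive literal $P$ by $\neg P'$. Let $H(G,\psi)$ consist of $\psi^-$ and, for each $P$, the clauses
$$\{P,P_1\},\qquad\{\neg P_2,P'\},\qquad\{\neg P_u,P_v\}\ \text{ for each edge }(u,v).$$

**Proposition 4.** *If $G$ is unlinked, then $H(G,\psi)$ is renamable to Horn. If $G$ is linked, then $H(G,\psi)$ is satisfiable iff $\psi$ is.*

*Proof.* If $G$ is unlinked, rename all $P_v$ with $v$ reachable from 1. The clause $\{P,P_1\}$ becomes Horn. The negative clauses of $\psi^-$ and the clause $\{\neg P_2,P'\}$ do not change. The edge clauses are treated as in Proposition 3.

If $G$ is linked, the displayed clauses imply $P\lor P'$. So $\neg P'$ implies $P$, and every model of $H(G,\psi)$ satisfies $\psi$. Conversely, extend a model of $\psi$ by giving $P'$ and all $P_v$ the value of $\neg P$. ∎

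The unbounded search in Lemma 1 is no longer affordable. We replace it by the minimax theorem followed by sampling, a technique of Lipton and Young [13]. CNFs are encoded as bit strings, with padding allowed.

**Theorem 7.** *Assume that, for every polynomial $p$ and all sufficiently large $n$, satisfiability of $n$-bit CNFs has no circuit of size $p(n)$. Let $\mathcal K$ be a tractable class containing all propositional sets renamable to Horn. Then for all large $n$ there are $n$-bit CNFs $\psi_1,\dots,\psi_{2n^2}$ such that, for every graph $G$ with $n$ vertices,*
$$G\text{ is unlinked}\iff H(G,\psi_j)\in\mathcal K\text{ for all }j .$$
*In particular, $\mathcal K$ has no logarithmic-space membership test unless $\mathrm{NL}\subseteq\mathrm{L/poly}$.*

*Proof.* Form a matrix whose rows are the linked graphs $G$ with $n$ vertices and whose columns are the $n$-bit CNFs $\psi$. The entry is 1 if $H(G,\psi)\in\mathcal K$, and 0 otherwise. There are at most $2^{n^2}$ rows and $2^n$ columns. By the minimax theorem, one of two cases holds.

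*Case 1: some distribution on the rows gives every column an expected entry of at least $2/3$.* Draw $18n+1$ rows independently. By Hoeffding's inequality, a given column fails to have a majority of ones in these rows with probability below $e^{-n}$. Hence some choice of rows gives a majority of ones in every column.

On input $\psi$, run the satisfiability algorithm for $\mathcal K$ on $H(G,\psi)$ for each chosen $G$, cutting it off at its polynomial time bound, and take the majority answer. By Proposition 4 this answer is correct for $\psi$. We obtain a circuit whose size is bounded by a fixed polynomial in $n$. So this case does not occur for large $n$.

*Case 2: some distribution on the columns gives every row an expected entry of at most $2/3$.* Draw $2n^2$ columns independently. A given row has only ones in these columns with probability at most $(4/9)^{n^2}<2^{-n^2}$. Hence there are $\psi_1,\dots,\psi_{2n^2}$ such that every linked $G$ has some $H(G,\psi_j)\notin\mathcal K$. For unlinked $G$, all $H(G,\psi_j)$ lie in $\mathcal K$ by Proposition 4.

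For the last claim, use the $\psi_j$ as advice. ∎

## 8 Extracting Terminating Renamings

The renamings extracted in [3] are meant to make positive hyper-resolution terminate. A renaming may achieve this without producing a set in PVD, so one might hope to find such a renaming faster. We say that hyper-resolution *terminates* on a clause set if finitely many of the derivable positive clauses, input clauses included, subsume all the others. Deletion of subsumed clauses is thus allowed.

For a CNF $\varphi$, let $S_\varphi$ consist of $\{A(a)\}$, $\{\neg A(b)\}$ and, for each $C\in\varphi$, the two clauses
$$C(f^2(x))\cup\{\neg A(x),A(f(x))\},\qquad C(f^2(x))\cup\{A(x),\neg A(f(x))\}.$$
Then $\mathrm{ren}(S_\varphi)=\varphi$.

**Proposition 5.** *Hyper-resolution terminates on $\gamma(S_\varphi)$ iff $\gamma$ satisfies $\varphi$.*

*Proof.* Renaming $A$ only exchanges the roles of $a$ and $b$, so assume $A\notin\gamma$. The only positive input clause is then $\{A(a)\}$.

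If $\gamma$ satisfies $\varphi$, every other input clause has a negative literal whose atom does not unify with $A(a)$. Hence there is no hyper-resolvent.

Otherwise $C'=\gamma(C)$ is positive for some $C\in\varphi$, and we successively derive
$$D_n=C'(f^2(a))\cup\dots\cup C'(f^{n+1}(a))\cup\{A(f^n(a))\}\qquad(n\ge1).$$
Every variable of an input clause occurs in a negative literal, so all derivable positive clauses are ground. A derivable positive clause that subsumes $D_n$ is therefore a subset of $D_n$.

Consider the Herbrand interpretation whose true atoms are exactly the $A(f^i(a))$ with $i\ge0$. It is a model of $\gamma(S_\varphi)$, and it falsifies $D_n\setminus\{A(f^n(a))\}$. So every derivable subset of $D_n$ contains $A(f^n(a))$, and no finite set of derivable positive clauses subsumes all the $D_n$. ∎

Suppose a polynomial-time algorithm found a terminating renaming for every set in $\mathrm{Ren}(\mathrm{PVD})$. Applied to $S_\varphi$, it would find a model of every satisfiable CNF $\varphi$. No such algorithm exists unless P = NP.
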